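# LOCAL GENERATION OF SYMMETRIC CATEGORIES OF CLASSIFICATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

UDC 519.7

*For a group acting on a connected locally finite graph with finitely many orbits and stabilizers of order at most $m$, we determine, within a factor $2\log_2 2m$, the least radius of dependence at which superpositions of homogeneous mappings can gather arbitrarily distant data into one neighborhood. It follows that mappings of one radius generate all homogeneous mappings of finite radius on any crystal in a Euclidean space or in an irreducible symmetric space of noncompact type and rank at least two. Every such space of rank one contains a crystal on which this fails.*

This article deals with a question from the theory of universal constraints in the algebraic approach to classification [1, 2]. When can an algorithm that is only required to be homogeneous be assembled from homogeneous steps in which each estimate depends on few others?

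Homogeneity means commutation with a group $\sigma$ of permutations of an index set $S$. The homogeneous mappings form the symmetric category of $\sigma$. Independence is imposed by a functional signature, which assigns to each index the ordered tuple of indices on which it may depend. The condition under which a signature is Γ-complete, and so can replace the symmetric constraint, was found in [2]. The Γ-complete signatures without stationary pairs that have the same group were described in [3].

Ordered tuples are available only for special groups. As in the proof of Lemma 2 of [3], the tuple of $x$ consists of indices fixed by the stabilizer of $x$. For images on a square torus of odd side, homogeneous under shifts and quarter-turns, every tuple is therefore a single pixel. To treat general groups, we let the stabilizer permute the tuple and admit superpositions.

Throughout, $S$ is the vertex set of a connected locally finite graph. Its elements are called cells, and $B(x,r)$ is the closed ball of radius $r$. The group $\sigma$ acts by automorphisms, with finitely many orbits and with stabilizers $\sigma_x$ of order at most $m$. Any finite permutation group with any invariant connected graph is an example. A configuration over an alphabet $U$ is a function $F\in U^S$, and $Fg$ denotes the configuration $x\mapsto F(gx)$.

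**Definition 1.** A *layer of radius $r$* is a mapping $u:U^S\to V^S$, with arbitrary nonempty alphabets $U$ and $V$, such that

(1) $u(Fg)=u(F)g$ for all $g\in\sigma$;

(2) $u(F)(x)$ depends only on the restriction of $F$ to $B(x,r)$.

The layers of finite radius form a category $\Sigma$, which for finite $S$ is the symmetric category. For $r\ge1$, the superpositions of layers of radius $r$ form a subcategory $\Phi_r$.

**Definition 2.** The category $\Phi_r$ is *complete* if $\Phi_r=\Sigma$. It is *strongly complete* if for all $U$ and $R$ there is $u\in\Phi_r$ such that, for all $s\in S$ and $F,F'\in U^S$,

$$u(F)=u(F')\text{ on }B(s,r)\ \Rightarrow\ F=F'\text{ on }B(s,R).$$

The least $r$ for which $\Phi_r$ is strongly complete is denoted by $\rho$, with $\rho=\infty$ if there is none.

Strong completeness says that a function of an arbitrarily long ordered tuple becomes, after homogeneous local processing, a function of the fixed ordered tuple $B(s,r)$. It thus also covers algorithms whose answers are attached to pairs of cells or to directions. For a permutation group on a finite set, $\Phi_r$ is Γ-*complete* if it can take any configuration with trivial stabilizer to any prescribed configuration. The category $\Sigma$ can do this, so completeness implies Γ-completeness.

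Layers are equivariant cellular automata on a set with a group action [4]. For the shifts of $\mathbb Z^d$, reduction to small neighborhoods is classical [5]. When stabilizers are nontrivial, a cell can store data only up to a symmetry, and the relative orientation of the data of different cells may be lost. This loss was observed for geometric graphs in [6]. Universality theorems for equivariant networks avoid it by enlarging the index set [7, 8], or are stated relative to what the layers can distinguish [9].

We keep the index set and show that $\rho$ is governed by the following invariant of the action (Theorem 1). We then apply this to crystals and to finite groups (Theorem 2).

**Definition 3.** For a subgroup $K\le\sigma$ and $g\in\sigma$, the *support of $g$ modulo $K$* is

$$W(K,g)=\{x\in S:\ gx\notin Kx\}.$$

Let $j$ be the least positive integer such that every nonempty support meets every ball of radius $j$, with $j=\infty$ if there is none.

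Note that $x\notin W(K,g)$ exactly when the coset $Kg$ meets $\sigma_x$, and that $W(fKf^{-1},fgf^{-1})=fW(K,g)$. If $N$ is a normal subgroup, then $\sigma/N$ acts on the graph of $N$-orbits. Passing to this quotient increases neither $j$ nor $\rho$, because supports lift to supports and layers preserve $N$-invariance.

Fix $r$. Call the pairs $(F',x')$ and $(F,x)$ equivalent if some $g\in\sigma$ satisfies $gx'=x$ and $F'=Fg$ on $B(x',r)$. Let $\eta(F)(x)$ be the class of $(F,x)$. Then $\eta$ is a layer of radius $r$, and every layer of radius $r$ is $\eta$ followed by an entrywise mapping. Put $F_0=F$ and $F_{t+1}=\eta(F_t)$; this is a form of color refinement. An entrywise mapping independent of $F$ takes $F_{t+1}$ to $F_t$, and

(3) $F'_{t+1}(x)=F_{t+1}(x)$ if and only if $F'_t=F_th$ on $B(x,r)$ for some $h\in\sigma_x$.

**LEMMA 1.** If $\Phi_r$ is strongly complete, then it is complete and $j\le r$.

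**Proof.** 1. Let $v$ be a layer of radius $R$, and take $u$ from Definition 2. Suppose that $\eta(u(F'))(x')=\eta(u(F))(x)$. Then $u(F')=u(Fg)$ on $B(x',r)$ for some $g$ with $gx'=x$. Hence $F'=Fg$ on $B(x',R)$, and $v(F')(x')=v(F)(x)$. So $v$ is $\eta\circ u$ followed by an entrywise mapping.

2. Suppose that $W(K,g)$ misses $B(s,r)$. Let $y$ be any cell and $F$ the indicator of $Ky$. For each $u\in\Phi_r$, the configuration $u(F)$ is $K$-invariant, so $u(Fg)=u(F)$ on $B(s,r)$. Strong completeness gives $F(gy)=F(y)=1$. Thus $W(K,g)$ is empty. Q.E.D.

The next lemma gives the converse. The idea of waiting until the symmetry groups of growing balls stabilize comes from the local theorem for regular point systems [10, 11]. Here stabilization is needed at one cell only, so the radius does not depend on the number of types of cells.

**LEMMA 2.** Let $j<\infty$, $\nu=\lfloor\log_2m\rfloor$, and $r\ge2j(\nu+1)$. There is an integer $c$, independent of the alphabet, such that for all $s,F,F'$

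(4) $F_c=F'_c$ on $B(s,j)\ \Rightarrow\ F=F'$ on $B(s,j+1)$.

Moreover, $\Phi_r$ is strongly complete, and Definition 2 is satisfied by $u(F)=F_{cR}$.

**Proof.** 1. By homogeneity, we may take $s$ from a finite set of orbit representatives. Consider any family of elements $h_x\in\sigma_x$, $x\in B(s,j)$. Let $K$ be generated by the elements $k_x=h_xh_s^{-1}$. Since $h_sx=k_x^{-1}x$, the support $W(K,h_s)$ misses $B(s,j)$ and is therefore empty. For each $y\in B(s,j+1)$, fix a word $w$ in the letters $k_x^{\pm1}$ such that $wy=h_sy$.

There are finitely many choices of $s$, $(h_x)$, and $y$. Let $L$ exceed the lengths of all the chosen words, and put $c=(\nu+1)L+1$.

2. Let $F_c=F'_c$ on $B(s,j)$. By (3), there is a family $(h_x)$ such that

(5) $F'_t=F_th_x$ on $B(x,r)$ for all $x\in B(s,j)$ and $t<c$.

Hence $F_t(h_xy)=F_t(h_sy)$ for $y\in B(x,r)\cap B(s,r)$. If $z\in B(s,r-2j)$, then both $h_s^{-1}z$ and $h_x^{-1}z$ lie in this intersection. Substituting them for $y$, we find that every letter $k=k_x^{\pm1}$ satisfies

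(6) $F_tk=F_t$ on $B(s,r-2j)$ for all $t<c$.

Each letter moves $s$ a distance at most $2j$.

3. Let $H(t,a)$ be the group of all $h\in\sigma_s$ such that $F_th=F_t$ on $B(s,a)$. It does not increase when $t$ or $a$ increases. The chain $H(iL,2ij)$, $i=0,\dots,\nu+1$, has at most $\nu$ strict inclusions. So for some $i\le\nu$, with $a=2ij\le r-2j$,

$$H(iL,a)=H((i+1)L,a+2j).$$

We claim that for $iL\le t<(i+1)L$ and every configuration $E$,

(7) $E_{t+1}=F_{t+1}$ on $B(s,a)\ \Rightarrow\ E_t=F_t$ on $B(s,a+2j)$.

Indeed, (3) gives $h\in\sigma_s$ with $E_t=F_th$ on $B(s,r)$. Since $E_t=F_t$ on $B(s,a)$,

$$h\in H(t,a)\subseteq H(iL,a)=H((i+1)L,a+2j)\subseteq H(t,a+2j),$$

which proves (7).

4. A letter $k$ maps $B(s,a)$ into $B(s,a+2j)$. By (6), the premise of (7) therefore implies $(Ek)_t=F_t$ on $B(s,a)$. Thus applying a letter lowers $t$ by one and does not shrink the ball.

Take $y\in B(s,j+1)$ and its word $w$. Start from $E=F$ and $t+1=(i+1)L$, and apply the letters of $w$ from left to right. There are fewer than $L$ of them, so (7) can be used once more at the end. We obtain $Fw=F$ on $B(s,2j)$, which contains $y$. By (5),

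$$F'(y)=F(h_sy)=F(wy)=F(y).$$

This proves (4).

5. Suppose that $F_{t+c}=F'_{t+c}$ on $B(s,b)$, where $b\ge j$. Applying (4) to $F_t$ and $F'_t$ at every center in $B(s,b-j)$, we get $F_t=F'_t$ on $B(s,b+1)$. Repeating this $R$ times proves the last assertion. Q.E.D.

For infinite groups, finiteness of $j$ can be expressed without reference to the graph.

**LEMMA 3.** We have $j<\infty$ if and only if

(8) whenever $g$ preserves every orbit of a subgroup $K$, it preserves every orbit of some finitely generated subgroup of $K$.

**Proof.** Let $j<\infty$ and $W(K,g)=\varnothing$. For each $x\in B(s,j)$, choose an element of $K$ that takes $x$ to $gx$. These elements generate the required subgroup.

Now assume (8) and $j=\infty$. After conjugation and passage to a subsequence, there are a cell $s$ and nonempty supports $W(K_n,g_n)$ that miss $B(s,n)$. For $x\in B(s,n)$, choose $h_{n,x}\in K_ng_n\cap\sigma_x$. The stabilizers are finite, so along a subsequence each $h_{n,x}$ is eventually equal to some $h_x$.

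Let $K$ be generated by all $h_xh_s^{-1}$. The coset $Kh_s$ meets every stabilizer. By (8), so does $K'h_s$ for some finitely generated $K'\le K$. For large $n$ in the subsequence, $K'\le K_n$ and $h_s\in K_ng_n$. Then $K_ng_n$ meets every stabilizer, a contradiction. Q.E.D.

The alphabet of $F_t$ grows with $t$. For finite input alphabets, this growth can be removed by the register method of [12], in the multilinear form used in [13].

**LEMMA 4.** Let $\Phi_r$ be complete, let $p>m$ be a prime, and let $U\subseteq\mathbb F_p$. Put $k=\max_s|B(s,r)|$. There is a finite set of invertible layers of radius $r$ over the alphabet $U\times\mathbb F_p^{k+1}$ whose superpositions include

$$(F,X_0,X_1,\dots,X_k)\mapsto(F,X_0+v(F),X_1,\dots,X_k)$$

for every $v:U^S\to U^S$ in $\Sigma$.

**Proof.** For each orbit representative $s$, write $B(s,r)=\{s_1,\dots,s_l\}$ and put

$$\mu_s(Y_1,\dots,Y_l)(x)=\sum_{g:\,gs=x}Y_1(gs_1)\cdots Y_l(gs_l).$$

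Take the layers that add to one register $X_i$ either an indicator $[F=a]$ or the value of some $\mu_s$ on $l$ distinct other registers. Scalar multiples are added by repetition.

By completeness, $v(F)$ is an entrywise function of some $F_t$, whose alphabet is finite. So it suffices to show, by induction on $t$, that any indicator $[F_t=a]$ can be added to any register without changing the others.

A value $b$ of $F_{t+1}$ is the class of a pattern $(a_1,\dots,a_l)$ on some $B(s,r)$. Put $Y_i=[F_t=a_i]$. Then $\mu_s(Y_1,\dots,Y_l)=m_b[F_{t+1}=b]$, where $m_b<p$ is the order of the stabilizer of the pattern in $\sigma_s$. By multilinearity,

$$\mu_s(Y_1,\dots,Y_l)=\sum_{I\subseteq\{1,\dots,l\}}(-1)^{l-|I|}\mu_s(X_1+Y_1^I,\dots,X_l+Y_l^I),$$

where $Y_i^I=Y_i$ for $i\in I$ and $Y_i^I=0$ otherwise. For each $I$, add the $Y_i^I$ to the $X_i$ by the induction hypothesis, add the corresponding term to $X_0$, and subtract the $Y_i^I$ again. The other registers are treated in the same way as $X_0$. Q.E.D.

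**Example 1.** Let $S=\mathbb Z^d$, with cubes as balls. Let $\sigma$ be generated by the shifts $T_1,\dots,T_d$ and a group $P$ of signed permutations of coordinates. Here Noether's finiteness argument gives an explicit radius.

Embed $U$ in an abelian group. The polynomial $\prod_i(z-T_i)(z-T_i^{-1})$ is monic of degree $2d$, has constant term 1, and vanishes at each $T_i$. Its coefficients are linear layers of radius 1. Hence every shift has the form $\sum_e T^eA_e$, where $e\in B(0,d)$ and the $A_e$ are polynomials in these coefficients. Taking for $u(F)$ a finite list of the configurations $A_eF$, we get $\rho\le d$. In particular, $5\times5$ windows suffice for images on square tori of all sizes.

If $P$ contains all signed permutations, let $K\le P$ consist of those of determinant 1, and take $g\in P\setminus K$. Then $W(K,g)$ consists of the points whose coordinates have distinct nonzero absolute values. It misses $B(0,d-1)$, so $j=\rho=d$.

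A support with two distant parts obstructs even the weaker forms of completeness. The following construction is related to the twist of [14].

**LEMMA 5.** Let $W(K,g)=W_1\cup W_2$, where the distance between $W_1$ and $W_2$ exceeds $2r$. Let $F$ be $K$-invariant, and let $E$ equal $Fg$ on $W_2$ and $F$ elsewhere. Then, for every $u\in\Phi_r$, the configuration $u(E)$ equals $u(F)g$ on $W_2$ and $u(F)$ elsewhere.

**Proof.** Since $u(F)$ is again $K$-invariant, it suffices to consider one layer. We have $E=F$ outside $W_2$ and $E=Fg$ outside $W_1$. The ball $B(x,r)$ misses one of these sets, so $u(E)(x)$ equals $u(F)(x)$ or $u(F)(gx)$. The first case holds for $x\in W_1$ and the second for $x\in W_2$. For all other $x$, the two values coincide. Q.E.D.

**Example 2.** Let $n=2k$, and let the cells be the edges of the cube $\mathbb F_2^n$. Call the direction $i\in\mathbb Z_n$ of an edge its level. Two cells are adjacent if they share an end and their levels differ by 1. Let $\sigma$ be generated by the translations and the cyclic shift of coordinates. The action is transitive, $m=2$, the degree is 4, and the diameter is at most $2n$. We show that $\Phi_r$ is not Γ-complete for $r<n/4$.

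A cell of level $i$ has coordinates $v_l$, $l\ne i$. Let $K$ consist of the translations in the kernel of $\chi(v)=\sum_{l\ne0,k}v_l$, and let $g$ be any other translation. Then $W(K,g)$ consists of levels $0$ and $k$, and $K$ is transitive on each other level.

Let $I$ be the set of indices at cyclic distance greater than $r$ from 0. Let $W_2$ consist of the cells of level 0 with $\prod_{l\in I}v_l=1$ and the cells of level $k$ with $\prod_{l\in I+k}v_l=1$. A path can change $v_l$ only by visiting level $l$. Hence the rest of the support is at distance greater than $2r$ from $W_2$.

Let $F$ record the level and, on levels $0$ and $k$, the value of $\chi$. Form $E$ as in Lemma 5, so that on level 0 it records $\chi+\prod_{l\in I}v_l$. A symmetry of $E$ preserves levels, so it is a translation by some $w$ that changes this product by a constant. Since $|I|\ge2$, the vector $w$ vanishes on $I$. Likewise it vanishes on $I+k$, and so $w=0$. Thus $E$ has trivial stabilizer. Yet by Lemma 5, $u(E)$ is constant on level 1 for every $u\in\Phi_r$.

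The graphs in this example grow exponentially. Under polynomial growth there is a uniform bound.

**LEMMA 6.** For given $m$ and $D$, the number $j$ is bounded over all transitive actions with stabilizers of order at most $m$ and $|B(s,n)|\le Dn^D$ for all $n\ge1$.

**Proof.** The set $A=\{g:gs\in B(s,1)\}$ generates $\sigma$ and satisfies $|A^n|\le mDn^D$. The action and the graph are determined by $(\sigma,\sigma_s,A)$.

Suppose that $j\to\infty$ along a sequence of actions. We may assume that $|A|$ and $|\sigma_s|$ are constant. Name the elements of $A$ by common letters, with the first letters reserved for $\sigma_s$. Pass to a subsequence in which each word is eventually trivial or eventually nontrivial. The eventually trivial words define a group $\tilde\sigma$ with the same growth bound, a finite subgroup $H$, and a generating set $A=A^{-1}=HAH$.

By Gromov's theorem [15], a finitely generated group of polynomial growth is virtually nilpotent. Hence $\tilde\sigma$ is finitely presented and all its subgroups are finitely generated. By Lemma 3, its action on $\tilde\sigma/H$ has finite $j$. By finite presentation, almost all actions of the subsequence are quotients of this one, a contradiction. Q.E.D.

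Now let $M$ be a Euclidean space or an irreducible symmetric space of noncompact type. We speak of rank only in the second case. A *crystal* in $M$ is a discrete cocompact group of isometries $\sigma$ together with a union $S$ of finitely many of its orbits. We join points of $S$ within a fixed distance, large enough to make the graph connected. The existence of a complete $\Phi_r$ does not depend on this distance.

**LEMMA 7.** If $M$ is Euclidean or has rank at least two, then $j<\infty$ for every crystal in $M$.

**Proof.** We verify (8). In the Euclidean case $\sigma$ is virtually $\mathbb Z^d$, so all its subgroups are finitely generated.

Let the rank be at least two, and let $G$ be the identity component of the isometry group, of finite index $q$. We use the theorem of Fraczyk and Gelander [16]: a discrete subgroup of $G$ has finite covolume if, for some constant, every point of $M$ is moved by at most that constant by a nontrivial element of the subgroup.

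Let $W(K,g)=\varnothing$. If $g\in K$, then $\langle g\rangle$ is the required subgroup. Otherwise $\bar K=\langle K,g\rangle$ is larger than $K$ and has the same orbits. Thus $\bar K=K\bar K_x$ for every cell $x$. It follows that $K$ has finite index in $\bar K$ and that every $\bar K_x$ is nontrivial.

An isometry of $M$ that commutes with a cocompact group has bounded displacement and is therefore trivial. So the centralizers of nontrivial elements of $\sigma$ have infinite index. By B. H. Neumann's lemma, finitely many of their cosets cannot cover $\sigma$. Hence a stabilizer has a conjugate that misses any given finite set of nontrivial elements. We can therefore choose cells $x_0,\dots,x_q$ whose stabilizers have trivial pairwise intersections.

For any $f\in\sigma$, choose nontrivial elements of $\bar K$ fixing $fx_0,\dots,fx_q$, respectively. They are distinct, and two of them lie in one coset of $G$. Their quotient is a nontrivial element of $\bar K\cap G$ that moves $fx_0$ a distance bounded independently of $f$. Since $\sigma$ is cocompact, the cited theorem applies to $\bar K\cap G$. Thus $\bar K$ has finite index in $\sigma$, and $K$ itself is finitely generated. Q.E.D.

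**LEMMA 8.** If $M$ has rank one, it contains a transitive crystal with $m=2$ for which no $\Phi_r$ is complete.

**Proof.** 1. We use the free product theorem for rotating families [17], in the form proved for fairly rotating families in [18]. Let a group act isometrically on a $\delta$-hyperbolic geodesic space. Let $C$ be an invariant set whose points are sufficiently far apart in terms of $\delta$, and let $G_x$, $x\in C$, be an equivariant family of subgroups with $G_x$ fixing $x$. Suppose that, for distinct $x,y\in C$ and $1\ne g\in G_x$, some geodesic from $y$ to $gy$ meets the unit ball about $x$. Then the group generated by the $G_x$ is a free product of some of them.

2. Let $h_x$ be the geodesic symmetry of $M$ at $x$. In Borel's construction of cocompact arithmetic groups [19], a Cartan involution is rational. So some discrete cocompact group of isometries contains a symmetry $h_s$. This group is residually finite. It therefore has a normal subgroup $\sigma_0$ of finite index whose nontrivial elements move $s$ farther than any prescribed distance.

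Put $\sigma=\sigma_0\langle h_s\rangle$ and $S=\sigma s$. Then $\sigma_x=\{1,h_x\}$, and the geodesic from $y$ to $h_xy$ passes through $x$. By part 1, the group $N$ generated by the $h_x$, $x\in S$, is a free product of some of the groups $\sigma_x$.

Each $h_x$ is conjugate in $N$ into exactly one factor, and $x$ is its only fixed point. Hence the factors correspond to the $N$-orbits in $S$. There are infinitely many, since otherwise $N$ would be virtually free and cocompact on the one-ended space $M$.

3. Given $r$, choose two orbits $W_1=Nx_1$ and $W_2=Nx_2$ at distance greater than $2r$. There is a homomorphism $N\to\{\pm1\}$ that takes $h_x$ to $1$ exactly for $x\in W_1\cup W_2$. Let $K$ be its kernel, and take $g\in N\setminus K$. Then $W(K,g)=W_1\cup W_2$.

Apply Lemma 5 to the indicator $F$ of $Kx_2$. Here $E=Fg$, so $u(F)(gx_1)=u(F)(x_1)$ for all $u\in\Phi_r$. On the other hand, consider the layer

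$$v(F)(x)=\max\{F(fx_2):\ f\in\sigma,\ fx_1=x\}.$$

Since $K$ contains $\sigma_{x_1}$ and $\sigma_{x_2}$, we have $v(F)(x_1)=1$ and $v(F)(gx_1)=0$. Thus $v\notin\Phi_r$. Q.E.D.

In [2, 3] the tuples are not prescribed by a graph, so we finally allow the graph to be chosen. Let $\sigma$ be transitive on $n\ge2$ cells, with stabilizers of order $m$. Let $\kappa$ be the least size of $B(s,r)$ over all invariant connected graphs and all $r$ for which $\Phi_r$ is strongly complete. Let $\varepsilon n$ be the least size of a nonempty support.

**LEMMA 9.** There is a constant $C=C(m)$ such that

$$\varepsilon^{-1}\le\kappa\le(\varepsilon^{-1}\log_22n)^C.$$

If $m=p$ is prime, then $\varepsilon^{-1}\le p(1+\Lambda^{p-1})$, where $\Lambda=\log_2|\sigma|$.

**Proof.** 1. By Lemma 1, the balls of radius $r$ about the cells of a nonempty support cover $S$. This gives the lower bound.

Each subgroup has at most $\Lambda$ generators, so there are at most $2^{\Lambda(\Lambda+1)}$ supports. With positive probability, $b=\lceil\Lambda(\Lambda+1)/\varepsilon\rceil$ independent random cells meet all the nonempty ones. Join $s$ to such cells and to its images under at most $\Lambda$ generators of $\sigma$, and take all translates of these edges. The graph is connected, has degree at most $2m(b+\Lambda)$, and has $j=1$. Lemma 2 gives the upper bound.

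2. Let $\sigma_s=\langle h\rangle$ have prime order $p$, and let $|W(K,g)|=\varepsilon n$. We may assume $p\varepsilon<1$. On $\sigma/K$, consider the graph whose edges are the translates of $\{K,g^{-1}K\}$. Each edge lies in one $\sigma_x$-orbit for all but a fraction $\varepsilon$ of the cells $x$. A subtree with $p$ edges would therefore lie in one orbit of some $\sigma_x$, which is impossible. So the components form a system of blocks of size between 2 and $p$.

Each block lies in one $\sigma_x$-orbit for all but a fraction $\delta$ of the cells, where $0<\delta\le p\varepsilon$. Since $p$ is prime, a block that lies in an orbit equals it. By double counting, $\delta$ is also the fraction of blocks that are not orbits of $h$.

Suppose that $h$ moves some block. There is a set of at most $\Lambda$ blocks such that every element fixing each of them fixes all blocks. Every translate of this set contains a block moved by $h$, so $\delta\ge1/\Lambda$.

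3. Otherwise the normal closure $N$ of $h$, viewed as a group of permutations of $\sigma/K$, fixes all blocks. On a block $\Delta$ it induces a group $N/N_\Delta$ of degree $p$ generated by $p$-cycles. This group is simple, since a nontrivial normal subgroup is transitive and hence contains all Sylow $p$-subgroups. Now $\delta$ is the fraction of blocks with $h\in N_\Delta$.

If the simple group is nonabelian, there are at most $\Lambda$ distinct kernels $N_\Delta$. They are permuted transitively, so again $\delta\ge1/\Lambda$.

If it is cyclic, then $N$ is an $\mathbb F_p$-space of dimension at most $\Lambda$, and $N_\Delta$ is the kernel of a linear form $f_\Delta$. For the conjugates $h'$ of $h$, the functions $\Delta\mapsto1-f_\Delta(h')^{p-1}$ span a space of dimension at most $1+\Lambda^{p-1}$. Each is nonzero on a fraction $\delta$ of the blocks, and they have no common zero. Choosing a basis among them, we get $\delta(1+\Lambda^{p-1})\ge1$. Q.E.D.

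**Example 3.** A bound on $\kappa$ polynomial in $\log n$ fails for $m=12$. By [20], there is an integer polynomial $P$ of degree $d=O(\sqrt k)$ that vanishes modulo 6 at exactly one point of $\{0,1\}^k$, the origin. For large $k$ it does not vanish identically modulo 3 on the cube, since a function with exactly one zero has degree $k$ modulo 2.

Let $Y$ be the dual of the $\mathbb Z_6$-module of functions of degree at most $d$ on the cube, and let $e_z\in Y$ be evaluation at $z$. The group $\mathbb F_2^k$ of coordinate flips acts on $Y$. Let $\tau$ act as $-1$, and put $\sigma=Y\rtimes(\mathbb F_2^k\times\langle\tau\rangle)$ and $S=\sigma/\langle e_0,\tau\rangle$. The stabilizers are the groups $\langle e_z,y\tau y^{-1}\rangle$, $y\in Y$, and each $z$ occurs equally often.

Let $Y\rtimes\langle\tau\rangle$ act on $\mathbb Z_6$, with $y$ adding $y(P)$ and $\tau$ taking $a$ to $3-a$. Let $K$ be the stabilizer of 0. A cell belongs to $W(K,\tau)$ exactly when its stabilizer has 0 and 3 in different orbits. This happens exactly when $z=0$ and $y(P)\not\equiv0\pmod3$. Hence $\kappa\ge2^k$, while $\log n\le\exp(O(\sqrt k\log k))$.

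Lemmas 1–4 together give the main result.

**THEOREM 1.** Let $\sigma$ act on a connected locally finite graph with finitely many orbits and stabilizers of order at most $m$. Then

$$j\le\rho\le2j\log_22m.$$

These numbers are finite if and only if condition (8) holds. In that case, for every $r\ge2j\log_22m$, each layer of radius $R\ge1$ is a superposition of $O(R)$ layers of radius $r$, with a constant depending on the action. For a fixed finite alphabet, finitely many invertible layers of radius $r$ then compute all layers of finite radius, in the sense of Lemma 4.

Combining it with Lemmas 6–9 and Examples 2 and 3, we obtain the following.

**THEOREM 2.** 1. Let $M$ be a Euclidean space or an irreducible symmetric space of noncompact type. Every crystal in $M$ has $\Phi_r=\Sigma$ for some $r$ if and only if $M$ is Euclidean or has rank at least two.

2. For any $m$ and $D$, one radius $r$ gives $\Phi_r=\Sigma$ for all transitive actions with stabilizers of order at most $m$ and $|B(s,n)|\le Dn^D$ for all $n\ge1$. Without the growth condition, even Γ-completeness can require a radius proportional to the diameter, on finite graphs of degree 4 with $m=2$.

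3. Every transitive group of finite degree $n\ge2$ with stabilizers of prime order $p$ has a strongly complete category $\Phi_r$, on a suitable graph, in whose layers each cell depends on at most $(\log_22n)^{C(p)}$ cells. No bound of this form holds for stabilizers of order 12.

Theorem 1 gives a necessary and sufficient condition for strong completeness at a finite radius. For completeness alone, condition (8) is shown only to be sufficient, and the negative results rest on Lemma 5. We do not know whether the logarithmic factor in Theorem 1 is needed.

## LITERATURE CITED

1. Yu. I. Zhuravlev, "An algebraic approach to problems of recognition and classification," Probl. Kibern., No. 33, 5-68 (1978).
2. K. V. Rudakov, "Symmetric and functional constraints in the correction problem of heuristic classification algorithms," Cybernetics, 23, 528-533 (1987).
3. D. N. Zorin, "Relationship between homogeneity and independence constraints for classification algorithms," Kibernetika, No. 2, 108-112 (1991).
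4. S. Moriceau, "Cellular automata on a G-set," arXiv:1105.5335 (2011).
5. A. R. Smith III, "Cellular automata complexity trade-offs," Inform. Control, 18, 466-482 (1971).
6. C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, and P. Liò, "On the expressive power of geometric graph neural networks," arXiv:2301.09308 (2023).
7. H. Maron, E. Fetaya, N. Segol, and Y. Lipman, "On the universality of invariant networks," arXiv:1901.09342 (2019).
8. S. Ravanbakhsh, "Universal equivariant multilayer perceptrons," arXiv:2002.02912 (2020).
9. M. Pacini, M. Petrache, B. Lepri, S. Trivedi, and R. Walters, "On universality of deep equivariant networks," arXiv:2510.15814 (2025).
10. B. N. Delone, N. P. Dolbilin, M. I. Shtogrin, and R. V. Galiulin, "A local criterion for regularity of a system of points," Dokl. Akad. Nauk SSSR, 227, No. 1, 19-21 (1976).
11. N. P. Dolbilin, J. C. Lagarias, and M. Senechal, "Multiregular point systems," Discrete Comput. Geom., 20, 477-498 (1998).
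12. M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," SIAM J. Comput., 21, 54-58 (1992).
13. J. Cook and I. Mertz, "Catalytic approaches to the tree evaluation problem," Proc. 52nd ACM Symp. Theory of Computing, 752-760 (2020).
14. J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," Combinatorica, 12, 389-410 (1992).
15. M. Gromov, "Groups of polynomial growth and expanding maps," Publ. Math. IHÉS, 53, 53-78 (1981).
16. M. Fraczyk and T. Gelander, "Infinite volume and infinite injectivity radius," Ann. Math., 197, 389-421 (2023).
17. F. Dahmani, V. Guirardel, and D. Osin, "Hyperbolically embedded subgroups and rotating families in groups acting on hyperbolic spaces," Mem. Amer. Math. Soc., 245, No. 1156 (2017).
18. M. Bestvina, R. Dickmann, G. Domat, S. Kwak, P. Patel, and E. Stark, "Free products from spinning and rotating families," Enseign. Math., 69, 235-260 (2023).
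19. A. Borel, "Compact Clifford–Klein forms of symmetric spaces," Topology, 2, 111-122 (1963).
20. D. A. M. Barrington, R. Beigel, and S. Rudich, "Representing Boolean functions as polynomials modulo composite numbers," Comput. Complexity, 4, 367-382 (1994).
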